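# Sharp delay limits for distributed optimization with external disturbances in a directed network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time-varying delay is compatible with exact distributed optimization under exosystem disturbances. The agents are single integrators with smooth strongly convex costs on a strongly connected, weight-balanced digraph. Each state coordinate is read with its own unknown delay in $[h,h+J]$. The owner of the coordinate and its out-neighbors receive the same reading, and no undelayed state is available. Let $\Omega$ be the highest disturbance frequency. First, a finite-dimensional, locally Lipschitz, internally stable time-invariant protocol can solve the problem if and only if $\Omega J<2\pi/3$. An internal model driven by a clipped error attains this limit. Second, some causal protocol can solve the problem if and only if $\Omega J<\pi$. This is also the limit for aperiodic sampling at known instants with gaps at most $J$. Convergence is exponential in both cases, and neither limit depends on the latency $h$, the graph, the costs or the number of frequencies.

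**Keywords:** distributed optimization, internal model principle, time-varying delay, aperiodic sampling, fundamental limitations.

## 1 Introduction

In distributed optimization, agents must agree on the minimizer of a sum of private costs. Continuous-time algorithms for this task were developed in [2, 3]. Physical agents also face persistent disturbances and late information. The internal model principle [4] was applied to the first difficulty in [5], and both difficulties were treated on undirected networks in [6].

The article [1], which is the starting point of this paper, treats both on a directed network. It derives a sufficient delay bound by the Razumikhin method. It then transfers the bound to aperiodic sampling by regarding a held sample as a delayed signal, as in [7]. This raises two questions. How much delay can a disturbance-rejecting protocol tolerate? Is anything lost when sampling is replaced by an arbitrary delay?

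The protocols of [1], including the sampled-data one, evaluate each gradient at the agent's current state. With that signal an agent can reject its disturbance locally, and the communication delay has no intrinsic limit (Remark 2). Delay and disturbance constrain each other once *all* state information is late or sampled, which is the case studied here.

Several related results are known. Sufficient conditions for output regulation from sporadic measurements are given in [8]. Control beyond the Nyquist frequency under a fixed, known sampling period is studied in [9]. Upper bounds on the delay margin of linear time-invariant controllers under constant delays are proved in [10]. We know of no earlier necessary and sufficient bound for disturbance rejection under unknown time-varying delay, even for one agent.

For the model of Section 2.3, the contributions are as follows.

1. For $\Omega J<2\pi/3$, an explicit time-invariant protocol converges exponentially (Theorem 1). The proof rests on a sharp bound for the mass of a trigonometric sum near its zeros.
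2. For $\Omega J\ge2\pi/3$, every finite-dimensional, locally Lipschitz, internally stable time-invariant protocol fails, even a nonlinear and centralized one (Theorem 2).
3. For arbitrary causal protocols, the limit is $\Omega J<\pi$ (Theorem 3). The protocol attaining it uses a clock and needs only bounds on the order and frequencies of the exosystem. Consequently, treating aperiodic sampling as a delay loses nothing as far as solvability is concerned (Corollary 1).

Section 2 contains the lemmas and the model, and Section 3 the main results. Section 4 works out an example, and Section 5 concludes.

**Notations.** The Euclidean norm is $|\cdot|$, and $\mathrm i$ is the imaginary unit. For a signal $g$, put $\|g\|_\mu=\operatorname{ess\,sup}_{0\le t\le t_*}e^{\mu t}|g(t)|$. The finite horizon $t_*$ is arbitrary, and no constant depends on it. The letter $C$ denotes constants independent of the trajectory. The letter $I$ denotes finite quantities that may also depend on the initial data and the disturbances. Both may change from line to line.

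## 2 Preliminaries

### 2.1 Algebraic graph theory

Let $\mathcal G$ be a digraph on $N\ge2$ nodes, with weight $a_{ij}>0$ if $i$ receives from $j$ and $a_{ij}=0$ otherwise. Let $L$ be its Laplacian and $\mathbf L=L\otimes I_n$. Let $\Pi$ be the orthogonal projection onto $\{x\in\mathbb R^{Nn}:\sum_ix_i=0\}$. If $\mathcal G$ is strongly connected and weight-balanced, there is $\lambda>0$ such that
$$\mathbf L=\Pi\mathbf L\Pi,\qquad x^{\mathsf T}\mathbf Lx\ge\lambda|\Pi x|^2. \tag{1}$$

### 2.2 Definitions and lemmas

Fix $h\ge0$ and $J>0$, and put $\bar\tau=h+J$ and $\Delta=J/2$. An *admissible delay* is a measurable function $\tau:[0,\infty)\to[h,\bar\tau]$.

**Lemma 1.** (See [11].) *Let $X_0\subset X_1\subset X_2$ be nonempty convex subsets of a Banach space $X$, with $X_0,X_2$ compact and $X_1$ open relative to $X_2$. Let $P:X_2\to X$ be continuous. Suppose that, for some $M\ge1$, $P^j(X_1)\subset X_2$ for $1\le j<M$ and $P^j(X_1)\subset X_0$ for $M\le j<2M$. Then $P$ has a fixed point in $X_0$.*

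Fix $0<\omega_1<\dots<\omega_q=\Omega$, and set $\omega_0=0$ and $\omega_{-j}=-\omega_j$. For $c\in\mathbb C^{2q+1}$ with $c_{-j}=\overline{c_j}$, define
$$E_c(t)=\sum_{j=-q}^qc_je^{\mathrm i\omega_jt},\qquad S_\gamma(c)=\{t:\ |E_c|>\gamma\text{ on }[t-\Delta,t+\Delta]\}.$$

Let $B=\sqrt{2q+1}$, and let $\mathcal M$ denote the mean value of an almost periodic function. Since $|E_c|\le B|c|$ and $\mathcal ME_c^2=|c|^2$, we have $\mathcal M|E_c|\ge|c|/B$. The averages $T^{-1}\int_0^T|E_c|$ are $B$-Lipschitz in $c$. They therefore converge to $\mathcal M|E_c|$ uniformly on bounded sets of $c$.

**Lemma 2.** (i) *If $\Omega\Delta<\pi/2$, then, uniformly in $|c|=1$ as $T\to\infty$,*
$$\frac1T\int_{[0,T]\setminus S_0(c)}|E_c|\le(1-\cos\Omega\Delta)\,\mathcal M|E_c|+o(1).$$

(ii) *If $\Omega\Delta<\pi/3$, there are $T,a,\gamma>0$ such that, for every $|c|=1$ and every interval $\mathcal I$ of length $T$,*
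$$\int_{\mathcal I\cap S_\gamma(c)}|E_c|-\int_{\mathcal I\setminus S_\gamma(c)}|E_c|\ge aT. \tag{2}$$

*Proof.* (i) We start from an interpolation formula of the classical Riesz–Boas type [12, Chap. 11]. Let $0<\varphi<\pi/2$ and $s_j=(j+\frac12)\pi$. Expansion in the orthogonal basis $e^{\mathrm is_j\xi}$ of $L^2[-1,1]$ gives
$$e^{\mathrm i\varphi\xi}-\cos\varphi=\sum_{j\in\mathbb Z}(-1)^jb_je^{\mathrm is_j\xi},\qquad b_j=\frac{\varphi\cos\varphi}{s_j(s_j-\varphi)}>0.$$
The series converges absolutely, so the identity holds on all of $[-1,1]$. At $\xi=1$ it gives $\sum_jb_j=\sin\varphi$.

Write $E=E_c$, and take $\varphi=\Omega\delta$ with $0<\delta\le\Delta$. Then
$$g_\delta(t):=E(t)-\cos(\Omega\delta)E(t-\delta)=\sum_j(-1)^jb_jE(t-\delta+s_j/\Omega).$$
Hence $\mathcal M|g_\delta|\le\sin(\Omega\delta)\mathcal M|E|$. Dividing by $\delta$ and letting $\delta\to0$ gives $\mathcal M|E'|\le\Omega\mathcal M|E|$. Applying the first inequality to $E'$, we obtain
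$$\mathcal M|g_\delta'|\le\Omega\sin(\Omega\delta)\,\mathcal M|E|. \tag{3}$$

The zeros of $E$ are isolated. Let $Z_\delta$ be the finite set of $t\in[0,T]$ such that $E(t-\delta)=0$ and $E$ has no zero in $(t-\delta,t]$. On this set, $g_\delta=E$.

Take $t<t'$ in $Z_\delta$, and let $z$ be the first zero of $E$ after $t$. Then $z\le t'-\delta$, and $E$ has constant sign on $(t-\delta,z)$. Thus $g_\delta(z)=-\cos(\Omega\delta)E(z-\delta)$ and $g_\delta(t)$ have opposite signs. It follows that $g_\delta$ vanishes between any two points of $Z_\delta$, and so
$$\sum_{t\in Z_\delta}|E(t)|\le\frac12\int_0^T|g_\delta'|+B. \tag{4}$$

The integral of the left side over $0<\delta\le\Delta$ equals the integral of $|E|$ over the points of $[0,T]$ lying at most $\Delta$ to the right of a zero. The functions $g_\delta'$ have the form $E_{c'}$ with bounded $c'$, so their averages converge uniformly. By (3) and (4), this integral is at most
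$$\tfrac12T(1-\cos\Omega\Delta)\mathcal M|E|+o(T).$$
Time reversal gives the same bound for the points to the left of a zero. Adding the two bounds proves (i).

(ii) A translate of $E_c$ has the form $E_{c'}$ with $|c'|=|c|$, so we may take $\mathcal I=[0,T]$. Denote the left side of (2) by $\Psi_\gamma(c)$, and put $a=(2\cos\Omega\Delta-1)/(2B)$. By (i), we can fix $T$ such that $\Psi_0>aT$ on the unit sphere.

By Fatou's lemma, $\Psi_\gamma$ is lower semicontinuous. It increases to $\Psi_0$ as $\gamma\downarrow0$. The nested open sets $\{\Psi_\gamma>aT\}$, $\gamma>0$, therefore cover the compact sphere, and one of them contains it. ∎

Next, let $\mathcal P_D$ be the set of real functions annihilated by $\chi(d/dt)$ for some real monic polynomial $\chi$ of degree $D$ with all roots in $\mathrm i[-\Omega,\Omega]$. Repeated roots are allowed. With $D$ fixed, write
$$|e|_t=|(e(t),e'(t),\dots,e^{(D-1)}(t))|.$$

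**Lemma 3.** (i) *There is a function $\Gamma(u)=C(1+u)^{D-1}\ge1$ such that $|e|_{t'}\le\Gamma(|t'-t|)\,|e|_t$ for all $e\in\mathcal P_D$ and all $t,t'$.*

(ii) *If $\Omega J<\pi$, there are $\ell>1+\bar\tau$ and $H\ge1$ such that, for every $e\in\mathcal P_D$, $t_0\ge0$ and admissible $\tau$,*
$$H^{-1}|e|_{t_0}\le\operatorname*{ess\,sup}_{t_0+1+\bar\tau\le t\le t_0+\ell}|e(t-\tau(t))|\le H|e|_{t_0}.$$

*Proof.* (i) The companion matrices $A$ of the polynomials $\chi$ form a compact set and have imaginary spectrum. If $A_+$ is the strictly triangular part of a Schur form of $A$, variation of constants gives $\|e^{At}\|\le\sum_{j<D}(\|A_+\||t|)^j/j!$.

(ii) We claim that, for some integer $j$,
$$\max_{|t|\le j}\ \min_{[t-J,t]}|e|\ge|e|_0/j\qquad\text{for all }e\in\mathcal P_D. \tag{5}$$
Otherwise, choose a counterexample with $|e|_0=1$ for each $j$. Pass to a subsequence along which the polynomials and the initial values converge. The limit is a nonzero $e\in\mathcal P_D$ with a zero in every closed interval of length $J$.

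This function is entire and satisfies $|e(z)|=O((1+|z|)^De^{\Omega|\operatorname{Im}z|})$. Fix a real point where $e\ne0$. The disk of radius $u$ around it contains at least $2u/J-2$ zeros. Jensen's formula on the disk of radius $R$ then gives
$$2R/J\le2\Omega R/\pi+O(\log R),$$
which contradicts $\Omega J<\pi$.

Now take $\ell=1+\bar\tau+2j$. A translate of (5), combined with (i), gives the lower bound. The upper bound follows from (i). ∎

### 2.3 Problem formulation

As in [1], the agents obey
$$\dot x_i(t)=u_i(t)+d_i(t),\qquad x_i(t)\in\mathbb R^n,\quad i=1,\dots,N. \tag{6}$$
Each coordinate of each $d_i$ is an arbitrary solution of $\chi(d/dt)d=0$. Here $\chi$ is a real monic polynomial of degree $s$ whose roots are simple and equal to $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_q$ and possibly $0$.

The state is observed only through
$$y_{i,\nu}(t)=x_{i,\nu}(t-\tau_{i,\nu}(t)),\qquad\nu=1,\dots,n, \tag{7}$$
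where the $\tau_{i,\nu}$ are unknown admissible delays. The common delay of [1] is a special case.

**Assumption 1.** The digraph is strongly connected and weight-balanced.

**Assumption 2.** Each cost $f_i$ is $m$-strongly convex and has an $l$-Lipschitz gradient.

Let $x^*$ minimize $\sum_if_i$. A *protocol* is a deterministic causal rule that produces $u$ from $y$. It is *distributed* if agent $i$ uses only $f_i$, $y_i$ and the $y_j$ with $a_{ij}>0$. Its gains may depend on $L,m,l,h,J$ and $\chi$. It *solves the problem* if $x_i(t)\to x^*$ for all disturbances, all admissible delays, all continuous initial histories and all permitted initial protocol states.

A protocol is called *time-invariant* if it has the form
$$\dot z=F(z,y),\qquad u=G(z,y),\qquad z(0)\in\mathcal Z. \tag{8}$$
Here $F$ and $G$ are locally Lipschitz, and $\mathcal Z$ is a closed convex subset of a Euclidean space that is forward invariant for every input $y$. The set $\mathcal Z$ accommodates initial constraints such as $\sum_iw_i(0)=0$ in [1].

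The protocol (8) is *internally stable* if the closed loop on $\mathbb R^{Nn}\times\mathcal Z$, with $d=0$ and all delays equal to $h$, has a locally uniformly asymptotically stable equilibrium. This is the usual stability requirement of output regulation.

## 3 Main results

We first reduce the problem to a scalar one. Consider $\dot x=u+d$ with $y(t)=x(t-\tau(t))$. A *tracker* produces $u$ causally from $y$ and a locally Lipschitz reference $r$ in such a way that, for some $\mu_0>0$,
$$\|x-r\|_\mu\le I+C\|\dot r\|_\mu,\qquad0<\mu\le\mu_0. \tag{9}$$
The value $r(0)$ counts as initial data.

Let agent $i$ run one tracker for each coordinate, with the reference generated by
$$\dot r_i=-\nabla f_i(r_i)-w_i,\qquad\dot w_i=k\sum_ja_{ij}(y_i-y_j),\qquad\sum_iw_i(0)=0. \tag{10}$$
This outer loop uses the zero-gradient-sum mechanism of [2, 3].

**Lemma 4.** *Under Assumptions 1 and 2, for any tracker and all sufficiently small $k>0$, every $x_i(t)$ converges exponentially to $x^*$.*

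*Proof.* Put $w_i^*=-\nabla f_i(x^*)$, $\tilde w=w-w^*$, $r_i^\circ=(\nabla f_i)^{-1}(-w_i)$ and $\zeta=y-r^\circ$. Take
$$\mu=\min\{1,\ \mu_0,\ m/2,\ k\lambda m/(4l^2)\}.$$
The constants $C$ below are independent of $k$.

Balance gives $\sum_i\tilde w_i=0$. Cocoercivity of the gradients therefore yields
$$-\tilde w^{\mathsf T}\Pi r^\circ=-\sum_i\tilde w_i^{\mathsf T}(r_i^\circ-x^*)\ge|\tilde w|^2/l.$$
Together with strong convexity, this gives $|\tilde w|/l\le|\Pi r^\circ|\le|\tilde w|/m$.

With $f_i^*$ the convex conjugate of $f_i$, define
$$U=\sum_i\big[f_i^*(-w_i)-f_i^*(-w_i^*)+\tilde w_i^{\mathsf T}x^*\big].$$
Then $|\tilde w|^2/(2l)\le U\le|\tilde w|^2/(2m)$. By (1) and Young's inequality,
$$\dot U=-k(\Pi r^\circ)^{\mathsf T}\mathbf L(r^\circ+\zeta)\le-\frac{k\lambda m}{l^2}U+\frac{k\|L\|^2}{2\lambda}|\zeta|^2.$$
Consequently,
$$\|\tilde w\|_\mu\le I+C\|\zeta\|_\mu,\qquad\|\dot w\|_\mu\le I+Ck\|\zeta\|_\mu. \tag{11}$$

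Almost everywhere, $\frac d{dt}|r-r^\circ|\le-m|r-r^\circ|+|\dot w|/m$ and $|\dot r|\le l|r-r^\circ|$. Hence
$$\|r-r^\circ\|_\mu+\|\dot r\|_\mu\le I+C\|\dot w\|_\mu.$$
Extend $r$ by $r(0)$ to negative times. In each coordinate,
$$\zeta(t)=(x-r)(t-\tau)+[r(t-\tau)-r(t)]+(r-r^\circ)(t).$$
By (9), it follows that $\|\zeta\|_\mu\le I+C\|\dot w\|_\mu$.

For small $k$, this estimate and (11) bound all the norms above independently of the horizon. Since $|r_i^\circ-x^*|\le|\tilde w_i|/m$, the claim follows. ∎

### 3.1 Time-invariant protocols with time-varying delays

Suppose that $\Omega J<2\pi/3$. Take $T,a,\gamma$ from Lemma 2(ii), and put
$$\theta=\min\{a,1/(6B)\},\qquad K=1/(\theta\gamma).$$
With $\tilde y=y-r$, the proposed tracker is
$$\begin{aligned}
v&=\max\{-\rho,\min\{\rho,K\tilde y\}\}, & \dot\rho&=\varepsilon(|\tilde y|-\rho),\quad\rho(0)\ge0,\\
\dot\eta_j&=\mathrm i\omega_j\eta_j+\varepsilon e^{\mathrm i\omega_j(h+\Delta)}v,\quad 1\le j\le q, & \dot b&=\kappa\varepsilon^2v,\\
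u&=-\varepsilon v-b-2\operatorname{Re}\sum_{j=1}^q\dot\eta_j.
\end{aligned} \tag{12}$$

**Remark 1.** The oscillators $\eta_j$ and the integrator $b$ form a low-gain internal model, as in [13]. The state $\rho$ estimates the size of the error, and $v$ approximates $\rho\operatorname{sgn}\tilde y$. Sign-driven adaptation is classical [14]. It is useful here because a delay error of at most $\Delta$ can change the sign of a signal only within distance $\Delta$ of a zero. By Lemma 2, those points carry less than half of the mass.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\Omega J<2\pi/3$. If $\varepsilon$, $\kappa$ and $k$ are chosen sufficiently small, in this order, then the distributed time-invariant protocol (10), (12) is internally stable and solves the problem with exponential convergence.*

*Proof.* The right-hand sides are globally Lipschitz, so solutions exist and are unique for all time. Also, $\rho$ stays nonnegative. We verify (9).

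*Step 1: coordinates.* Write $d=A_0+2\operatorname{Re}\sum_{j=1}^q\mathrm i\omega_jA_je^{\mathrm i\omega_jt}$. For $j\ge1$, set $c_j=A_j-\eta_je^{-\mathrm i\omega_jt}$ and $c_{-j}=\overline{c_j}$. Define $c_0$ by $x(t)-r(t)=E_{c(t)}(t)$. With $\beta=(A_0-b)/\varepsilon$ and $g=\beta-\dot r/\varepsilon$, system (12) gives
$$\dot c_j=-\varepsilon ve^{-\mathrm i\omega_j(t-h-\Delta)}\quad(j\ne0),\qquad\dot c_0=-\varepsilon v+\varepsilon g. \tag{13}$$

Define $\psi$ by $\tilde y(t)=E_{c(t)}(t-\tau(t))+\psi(t)$. When $t-\tau\ge0$,
$$\psi(t)=E_{c(t-\tau)-c(t)}(t-\tau)+r(t-\tau)-r(t).$$
When $t-\tau<0$, the increments start at time $0$ and a term depending on the initial data is added. Thus, for $\mu\le1$,
$$\|\psi\|_\mu\le I+C\big(\varepsilon\|\rho\|_\mu+\varepsilon\|g\|_\mu+\|\dot r\|_\mu\big). \tag{14}$$
Here and in Step 2, the constants are independent of $\varepsilon\le1$ and of $\kappa$.

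*Step 2: decrease over one window.* Put
$$W_1=|c|-\theta\rho,\qquad W_2=\theta\rho,\qquad W=\max\{W_1,W_2\}.$$
The function $W$ is Lipschitz and is comparable to $|c|+\rho$. In particular, $|c|\le2W$.

Fix a window $[t_0,t_0+T]$. In the following computation, $c,\rho,W$ denote the values at $t_0$, and $\sigma$ is the essential supremum of $|\psi|+|g|$ on the window. By Gronwall's inequality, the pair $(c(t),\rho(t))$ moves by at most $C\varepsilon(W+\sigma)$ on the window. Introduce the frozen signals
$$y^0(t)=E_c(t-\tau(t)),\qquad v^0=\max\{-\rho,\min\{\rho,Ky^0\}\}.$$
They differ from $\tilde y$ and $v$ by at most $C(\varepsilon W+\sigma)$. Up to an error of at most $C\varepsilon(\varepsilon W+\sigma)$, the state at $t_0+T$ is therefore
$$c^+=c-\varepsilon TQ,\qquad\rho^+=\rho+\varepsilon T(Y-\rho).$$
Here $Y$ is the window average of $|y^0|$, and $Q_j$ is that of $v^0(t)e^{-\mathrm i\omega_j(t-h-\Delta)}$. Clearly $|Q|\le B\rho$ and $Y\le B|c|$.

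The time $t-\tau(t)$ is within $\Delta$ of $t-h-\Delta$. Suppose that $c\ne0$ and $t-h-\Delta\in S_\gamma(c/|c|)$. Then $y^0(t)$ has the sign of $E_c(t-h-\Delta)$, and $|y^0(t)|>\gamma|c|$. By (2), such times occupy a fraction at least $a/B$ of the window. Hence
$$Y\ge a\gamma|c|/B. \tag{15}$$
If also $\theta\rho\le|c|$, then $K\gamma|c|\ge\rho$. In that case $v^0(t)=\rho\operatorname{sgn}E_c(t-h-\Delta)$ at these times, while $|v^0|\le\rho$ at all others. Thus (2) gives
$$\langle c,Q\rangle=\frac1T\int_{t_0}^{t_0+T}v^0(t)E_c(t-h-\Delta)\,dt\ge a\rho|c|. \tag{16}$$

Let $W_j^+$ be the value of $W_j$ at $(c^+,\rho^+)$. If $W=0$, both values vanish. If $W>0$, there are three cases.

- If $W_j<W/2$, then $W_j^+\le(\frac12+C\varepsilon)W$.
- If $W_1\ge W/2$, then $\theta\rho\le|c|$ and $|c|\ge W/2$. By (16), $|c^+|\le|c|-\varepsilon Ta\rho+C\varepsilon^2W$. Using $\theta\le a$ and (15), we get
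$$W_1^+\le W_1-\varepsilon T\theta Y+C\varepsilon^2W\le\Big(1-\frac{\varepsilon T\theta a\gamma}{2B}+C\varepsilon^2\Big)W.$$
- If $W_2\ge W/2$, then $|c|=W_1+W_2\le3\theta\rho$. Hence $Y\le\rho/2$, and $W_2^+\le(1-\varepsilon T/2)W$ for small $\varepsilon$.

Consequently, there is $a_1>0$ such that, for all small $\varepsilon$,
$$W(t_0+T)\le(1-a_1\varepsilon)W(t_0)+C\varepsilon\sigma.$$
Summing the resulting geometric series gives, for $\mu\le a_1\varepsilon/(2T)$,
$$\|W\|_\mu\le C\big(W(0)+\|\psi\|_\mu+\|g\|_\mu\big). \tag{17}$$

*Step 3: closing the estimates.* Insert (14) into (17), and fix $\varepsilon$ so small that the term containing $\|\rho\|_\mu$ is absorbed. Then
$$\|W\|_\mu\le I+C(\|g\|_\mu+\|\dot r\|_\mu),$$
where $C$ is independent of $\kappa$.

The variable $\xi=\beta-\kappa c_0$ satisfies $\dot\xi=-\kappa\varepsilon(\xi+\kappa c_0)+\kappa\dot r$. Hence, for $\mu\le\kappa\varepsilon/2$,
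$$\|g\|_\mu\le|\xi(0)|+6\kappa\|W\|_\mu+3\|\dot r\|_\mu/\varepsilon.$$
For small $\kappa$, the last two estimates give $\|W\|_\mu+\|\beta\|_\mu\le I+C\|\dot r\|_\mu$. Since $|x-r|\le2BW$, this proves (9), and Lemma 4 gives exponential convergence.

Finally, let $d=0$. Then $|\eta_j|=|c_j|$ and $b=-\varepsilon\beta$. Every quantity $I$ above and in Lemma 4 is bounded by a constant times the initial distance from the equilibrium $x_i=r_i=x^*$, $w=w^*$, $\eta=0$, $b=\rho=0$. This equilibrium is therefore exponentially stable. ∎

**Remark 2.** The proof of Lemma 4 does not require the tracker and (10) to see the same delay. If an agent knows its current state, as in [1], it can feed that state to a tracker designed for $h=0$ and a small $J$. Any given bound on the delays in (10) can then be tolerated by taking $k$ small.

The constant $2\pi/3$ cannot be improved by any other design of the same class.

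**Theorem 2.** *If $\Omega J\ge2\pi/3$, no internally stable time-invariant protocol (8) solves the problem. More precisely, there are nonconstant periodic trajectories $x$, produced by arbitrarily small disturbances and admissible delays, for which $(x,z)$ stays arbitrarily close to the stable equilibrium.*

*Proof.* Put $T_0=2\pi/(3\Omega)\le J$, and let $e_1$ be the first coordinate vector of $\mathbb R^{Nn}$. Define
$$\phi(t)=\operatorname{median}\{\cos\Omega t,\ \cos\Omega(t-T_0),\ \cos\Omega(t-2T_0)\}. \tag{18}$$
A shift by $T_0$ permutes the three entries, so $\phi$ is $T_0$-periodic. Consider the auxiliary system
$$\dot\xi=G(z,Y),\qquad\dot z=F(z,Y),\qquad Y(t)=\xi(t-h)+A\phi(t-h)e_1. \tag{19}$$
For $A=0$, this is the undisturbed closed loop with constant delay $h$.

We first show that (19) has a $T_0$-periodic solution for all small $A>0$. Distances are measured from the stable equilibrium, in the supremum norm on histories over $[-h,0]$. By internal stability, we can choose arbitrarily small $0<R_1<R_2<1$, and then an integer $M$, with the following properties when $A=0$:

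- Solutions starting within $R_2$ stay within $1$.
- Solutions starting within $R_1$ stay within $R_2/2$, and their histories are within $R_1/4$ from time $MT_0$ on.

For small $A$, Gronwall's inequality shows that all these solutions change by less than $R_1/4$ on $[0,2MT_0]$.

Let $\Lambda$ bound the right-hand side of (19) for histories within distance $2$ and $|A|\le1$. Consider the $\Lambda$-Lipschitz histories with values in $\mathbb R^{Nn}\times\mathcal Z$. Let $X_2$, $X_1$ and $X_0$ consist of those at distance $\le R_2$, $<R_1$ and $\le R_1/2$, respectively. These sets are convex, and $X_0,X_2$ are compact by the Arzelà–Ascoli theorem. The time-$T_0$ map of (19) satisfies the hypotheses of Lemma 1. Its fixed point gives a $T_0$-periodic solution $(\xi,z)$ that stays within $R_2$.

Now set
$$x(t)=\xi(t)+A\cos(\Omega t)e_1,\qquad d(t)=-A\Omega\sin(\Omega t)e_1.$$
Then $\dot x=G(z,Y)+d$. It remains to show that $Y$ is a measurement of $x$ of the form (7). In every coordinate but the first, the constant delay $h$ works.

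In the first coordinate, $\xi(t-h-T_0)=\xi(t-h)$, and the median of three numbers lies between any two of them. Hence $e_1^{\mathsf T}Y(t)$ lies between $x_{1,1}(t-h)$ and $x_{1,1}(t-h-T_0)$. By the intermediate value theorem, it equals $x_{1,1}(t-\tau)$ for some $\tau\in[h,h+T_0]$. The smallest such $\tau$ is lower semicontinuous in $t$, so it is an admissible delay.

Thus $(x,z)$ is a closed-loop solution of period $3T_0=2\pi/\Omega$. Being $T_0$-periodic, $\xi$ has no Fourier component at frequency $\Omega$. That component of $x$ is therefore $A\cos(\Omega t)e_1\ne0$, and $x$ does not converge. ∎

**Remark 3.** This proof varies the delay of one scalar channel and keeps the others constant. When $Nn>1$, Theorem 2 makes no claim about the narrower model in which all channels must share one delay.

### 3.2 Clocked protocols and sampled-data communication

The obstruction in Theorem 2 comes from invariance under a time shift. A protocol with a clock can avoid it by trying candidate disturbances one after another. The construction below combines zooming [15] with the ring-separator idea from nearest-neighbor search [16].

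**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

(i) *If $\Omega J\ge\pi$, no protocol solves the problem, even if it is centralized, all channels share one delay, and that delay is disclosed to it.*

(ii) *If $\Omega J<\pi$, a distributed protocol solves the problem with exponential convergence. The same protocol works for every exosystem of order at most $s$ with spectrum in $\mathrm i[-\Omega,\Omega]$.*

*Proof.* (i) Let $t_j=j\pi/\Omega$ for $j\in\mathbb Z$, and let $y(t)=x(t_j)$ on $[t_j+h,t_{j+1}+h)$. The corresponding delay is admissible.

Take a closed-loop trajectory with $d=0$. Add $\sin(\Omega t)e_1$ to $x$, including its initial history, and add $\Omega\cos(\Omega t)e_1$ to $d$. The measurement is unchanged, so the result is another closed-loop trajectory with the same input. The two trajectories cannot both converge.

(ii) By Lemma 4, it suffices to construct a tracker. Write $x=p+V$, where
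$$p(t)=x(0)+\int_0^td,\qquad V(t)=\int_0^tu.$$
The unknown function $p$ belongs to $\mathcal P_{s+1}$, and the controller chooses $V$. The difference of two elements of $\mathcal P_{s+1}$ lies in $\mathcal P_D$ with $D=2s+2$. Take $\Gamma,\ell,H$ from Lemma 3 for this $D$.

*Step 1: tests.* Divide time into slots of length $\ell$. To *test* a candidate $\hat p\in\mathcal P_{s+1}$ at a level $\bar r$ in the slot $[t,t+\ell]$, the controller moves $V$ from its previous profile to the profile $\bar r-\hat p(\cdot)$. It uses a convex combination of the two profiles, with a weight that rises linearly on $[t,t+1]$. The profile before the first slot is zero.

On $[t+1,t+\ell]$ we then have $x=\bar r+p-\hat p$. By Lemma 3(ii), the reading $R=\operatorname{ess\,sup}_{[t+1+\bar\tau,\,t+\ell]}|y-\bar r|$ satisfies
$$R/H\le|p-\hat p|_t\le HR. \tag{20}$$

*Step 2: one epoch.* For $\epsilon\in(0,1)$, to be fixed below, put
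$$\alpha=\tfrac12(1+16H^2)^{-D},\qquad M=\Big\lfloor\frac D\alpha\ln\frac3\epsilon\Big\rfloor+1,\qquad\Theta=(M+1)\ell.$$
An epoch $[t_0,t_0+\Theta]$ consists of $M+1$ slots, all at the level $\bar r=r(t_0)$. The first slot tests the current estimate $p_0$ and gives a reading $R_0$. The estimate for the first epoch is arbitrary. If $R_0=0$, then $p_0=p$, and this estimate is kept.

Otherwise, consider the ball $\{\hat p\in\mathcal P_{s+1}:|\hat p-p_0|_{t_0}\le HR_0\}$. By a fixed rule, choose a maximal subset $\mathcal C$ whose pairwise distances exceed $\epsilon HR_0$. These are Euclidean distances in $\mathbb R^D$, so $\#\mathcal C\le(3/\epsilon)^D$.

By (20), the ball contains $p$. Hence some $p^\sharp\in\mathcal C$ satisfies
$$|p-p^\sharp|_t\le\delta:=\Gamma(\Theta)\epsilon HR_0$$
throughout the epoch.

At the start $t$ of each further slot, measure distances by $|\cdot|_t$. Among the closed balls that are centered at a point of $\mathcal C$ and contain at least $\alpha\,\#\mathcal C$ of its points, choose one of least radius $\varrho$. Test its center $\hat p$, obtaining a reading $R$.

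- If $R\le2H\delta$, *accept* $\hat p$. Keep it for the rest of the epoch and use it as the next estimate.
- Otherwise, delete from $\mathcal C$ all points whose distance from $\hat p$ is outside $[R/(2H),\,2HR]$.

In the second case $\delta<R/(2H)$, so (20) shows that $p^\sharp$ survives.

Each deletion removes at least a fraction $\alpha$ of $\mathcal C$. This is immediate if $\varrho<R/(2H)$, because the chosen ball is deleted. If $\varrho\ge R/(2H)$, the survivors lie within $4H^2\varrho$ of $\hat p$. A volume comparison covers them by at most $(1+16H^2)^D$ balls of radius $\varrho/2$ centered at points of $\mathcal C$. By the minimality of $\varrho$, each of these contains fewer than $\alpha\,\#\mathcal C$ points. So at most half of $\mathcal C$ survives.

Since $(1-\alpha)^M(3/\epsilon)^D<1$ and $p^\sharp$ is never deleted, some candidate is accepted within the epoch.

*Step 3: convergence.* By (20) and Lemma 3(i), the accepted candidate satisfies
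$$|p-\hat p|_{t_0+\Theta}\le2H^2\Gamma(\Theta)\delta\le2H^4\Gamma(\Theta)^2\epsilon\,|p-p_0|_{t_0}.$$
The function $\Gamma$ is a polynomial, and $\Theta=O(\ln(3/\epsilon))$. We can therefore fix $\epsilon$ so that the coefficient on the right is at most $1/2$. The estimation error is then at least halved in every epoch.

Every candidate tested in an epoch stays within $2H^2\Gamma(\Theta)|p-p_0|_{t_0}$ of $p$ during that epoch. The levels in use at time $t$ are values of $r$ taken in $[t-2\Theta,t]$. Hence
$$|x(t)-r(t)|\le I\,2^{-t/\Theta}+2\Theta\operatorname*{ess\,sup}_{[\max(0,t-2\Theta),\,t]}|\dot r|.$$
This gives (9) with $\mu_0=(\ln2)/\Theta$. The closed loop is well posed because the input on each slot is determined at its start. The construction uses the exosystem only through $s$ and $\Omega$. ∎

Now suppose that each coordinate is sampled at instants $t_j\to\infty$ with $t_0\le-h$ and $0<t_{j+1}-t_j\le T_{\max}$. Each sample arrives after the latency $h$ and is held until the next one arrives.

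**Corollary 1.** *Under Assumptions 1 and 2, a distributed protocol that solves the problem for all such sampling sequences exists if and only if $\Omega T_{\max}<\pi$. This holds whether or not the sampling instants are disclosed to the agents. If $\Omega T_{\max}<2\pi/3$, the time-invariant protocol (10), (12) suffices.*

*Proof.* On $[t_j+h,t_{j+1}+h)$, the delay $t-t_j$ lies in $[h,h+T_{\max}]$. Sufficiency follows from Theorems 1 and 3(ii) with $J=T_{\max}$. Necessity follows from the periodic sampling sequence in the proof of Theorem 3(i). ∎

**Remark 4.** Theorem 3(ii) is an existence result. Its epoch length grows at least exponentially with the order of the exosystem, and no claim of efficiency is made.

## 4 Example

The example in [1] has ten scalar agents with quadratic costs and disturbances of frequency $\Omega=1$. Place these agents on any digraph satisfying Assumption 1, with measurements (7). For every latency $h$, internally stable time-invariant protocols exist exactly for $J<2\pi/3\approx2.094$. General protocols exist exactly for $J<\pi$.

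The signal behind the first limit can be written down. For $h=0$, let $\tau$ be the $\pi$-periodic delay
$$\tau(t)=\begin{cases}2\pi/3,&0\le t<\pi/3,\\ 0,&\pi/3\le t<2\pi/3,\\ 2t-4\pi/3,&2\pi/3\le t<\pi.\end{cases}$$
Then $\cos(t-\tau(t))=\phi(t)$, with $\phi$ as in (18). A unit oscillation of frequency $1$ is reported as a wave of amplitude $1/2$ and fundamental frequency $3$. An internal model tuned to frequency $1$ receives no resonant input.

The same cosine shows the purpose of clipping. For $\Delta\le\pi/2$, minimizing pointwise over $|\delta(t)|\le\Delta$ gives
$$\begin{aligned}
\min_\delta\ \frac1{2\pi}\int_0^{2\pi}\cos t\,\cos(t+\delta(t))\,dt&=\tfrac12\cos\Delta-\tfrac1\pi\sin\Delta,\\
\min_\delta\ \frac1{2\pi}\int_0^{2\pi}\cos t\,\operatorname{sgn}\cos(t+\delta(t))\,dt&=\tfrac2\pi(2\cos\Delta-1).
\end{aligned}$$
The first correlation, which drives a linear low-gain internal model, changes sign at $J=2\arctan(\pi/2)\approx2.008$. The second stays positive for all $J<2\pi/3$. It also shows that the constant in Lemma 2(i) is attained.

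## 5 Conclusion

For single-integrator agents on a strongly connected balanced digraph, with every state measurement delayed, solvability of distributed optimization under exosystem disturbances depends only on $\Omega J$. Finite-dimensional, locally Lipschitz, internally stable time-invariant protocols can tolerate exactly the delay variations shorter than one third of the shortest disturbance period. General causal protocols can tolerate exactly those shorter than one half, which is also the limit for aperiodic sampling. The exact limit for linear protocols, and delays that differ between receivers of the same signal, are not settled here.
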